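# LOWER BOUNDS FOR PENALTY FUNCTIONS THAT ARE DIFFERENTIABLE IN THE PROBLEM DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical exact differentiable penalty functions need the linear independence constraint qualification. We ask whether a better formula could work under the Mangasarian–Fromovitz condition, which all our test problems satisfy. We consider continuous merit functions with compact low level sets that are differentiable with respect to the objective and constraint functions. They may use arbitrary auxiliary variables and derivatives of any order. On a family of problems in $d+2$ variables, we prove that such a function can identify global solutions only if it evaluates the data at $2^d$ points, and that $2^d$ points suffice. For any sequence of such functions, each using a bounded number of points, we construct one problem on which every member has a global minimizer that yields no local solution. We also show, under a Lipschitz condition on the minimum value, that the quadratic penalty asymptotically gives the best bound on suboptimality for its curvature. Functions that are differentiable only in the optimization variables are outside the scope of these results.

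**Key words.** nonlinear programming, exact differentiable penalty, constraint qualification, lower bound, warm start

**AMS subject classifications.** 90C30, 90C31, 90C47, 90C60

## 1. Problem Definition and Previous Work.

We study merit functions for the nonlinear program (NLP)

$$\min_x\ f(x)\quad\text{s.t.}\quad h(x)=0,\quad x\ge 0. \tag{1.1}$$

Let $\mathcal L=f+\lambda^Th$ and $X=\operatorname{diag}(x)$. Zavala and Anitescu [17] solve (1.1) by applying a trust-region Newton method to the exact differentiable penalty function (EDPF)

$$P_{\alpha,\beta}(x,\lambda)=\mathcal L+\frac{\alpha}{2}\|h\|^2+2\beta\,\nabla_x\mathcal L^TX\nabla_x\mathcal L,\qquad x\ge0, \tag{1.2}$$

which is due to Di Pillo and Grippo [5] and Bertsekas [3]. Their target is parametric optimization, where each iteration should decrease a merit function from a warm start. Their analysis assumes the linear independence constraint qualification (LICQ). They identify the large values needed for $\alpha$ as a drawback, and they propose to look for better formulas.

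LICQ is a serious restriction in that setting. Along a parametric path it can fail at isolated parameter values, and such failures persist under perturbation [13]. A change of basis in a linear program with a moving right-hand side is the simplest example. There the weaker Mangasarian–Fromovitz constraint qualification (MFCQ) typically continues to hold. One would therefore like a merit function with four properties:

i) **Exactness.** Its minimizers yield solutions of the NLP.

ii) **Smooth formula.** It depends differentiably on $f$ and $h$. Every $C^1$ expression in their values and derivatives has this property.

iii) **Cheap evaluation.** It uses $f$, $h$, and their derivatives at a bounded number of points.

iv) **Tolerance of degeneracy.** It needs MFCQ but not LICQ.

Known constructions each miss one of these. The $\ell_1$ penalty [11] lacks (ii), and the quadratic penalty lacks (i). The EDPFs of [9, 5, 3, 6, 14, 1], and the minimax version in [7], rest on linear independence conditions and lack (iv). The function of Huyer and Neumaier [12, 8] is exact under a Mangasarian–Fromovitz condition, but it is singular where its auxiliary variable vanishes, which is where the solutions lie.

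The closest negative result that we know is due to Bertsekas [2]: a penalty on the constraint values alone must in general be nondifferentiable if it is exact. EDPFs escape that result by using derivatives and multipliers. We are not aware of an earlier lower bound that allows both devices.

We prove that (i)–(iv) are incompatible. The precise assumptions, A1–A3, are given in Section 2. Our contributions are the following.

(1) We determine, asymptotically and with the sharp constant, how accurately a merit function of given curvature can bound suboptimality when its minimum value is Lipschitz in the data (Theorem 4.1).

(2) Under A1–A3, identifying global solutions on a family in $d+2$ variables takes exactly $2^d$ evaluation points (Theorem 5.1).

(3) Under A1–A3, a single problem defeats any given sequence of merit functions, even if only local solutions are sought (Theorem 6.3). Increasing the penalty parameter therefore does not help.

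(4) For a fixed merit function satisfying A1–A3, local minimizers cannot always yield Karush–Kuhn–Tucker (KKT) points if the primal point is read off continuously (Theorem 6.4). This continuity assumption is necessary (Theorem 6.5).

Two ingredients are classical. A minimum of smooth functions cannot have a convex kink [4], whereas an optimal value can when multipliers are not unique [10]. Also, a bump can be hidden from finitely many evaluations [15]. Neither suffices here, because we do not assume that the merit function reproduces the optimal value, and because its auxiliary variables can search the whole domain. The additional idea is to use the kink to create places that every minimizer is forced to inspect, until the evaluations are used up.

Sections 2 and 3 introduce the assumptions and test problems. Sections 4–6 prove the results, and Section 7 lists open questions.

## 2. Basic Properties and Notation.

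Let $Z=[0,1]^d$, let $g=(g_1,g_2)\in C^\infty(Z;\mathbb R^2)$, and write $\mathbf 1=(1,1)$. With $a=(g_1+g_2)/2$ and $b=(g_1-g_2)/2$, our test problem is

$$\min_{y,z}\ y_1+y_2+a(z)\quad\text{s.t.}\quad y_1-y_2-b(z)=0,\quad y\ge0,\quad z\in Z. \tag{2.1}$$

Slacks for the upper bounds put it in the form (1.1). We call $g$ the *data*, and we define

$$F_g=a+|b|=\max(g_1,g_2).$$

PROPERTY 1. *MFCQ holds at every feasible point of (2.1), and every equality multiplier satisfies $|\lambda|\le1$. The local (global) solutions are the points with $y=(b_+(z),b_-(z))$ and $z$ a local (global) minimizer of $F_g$. If $d=1$ and $(y,z)$ is a KKT point with $z<1$, then the right derivative of $F_g$ at $z$ is nonnegative.*

*Proof:* The equality constraint has a nonzero gradient. Any strictly inward direction $\Delta z$ can be completed by some $\Delta y>0$ with $\Delta y_1-\Delta y_2=\nabla b^T\Delta z$. This gives MFCQ.

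For fixed $z$, the unique optimal $y$ is $(b_+(z),b_-(z))$. It is continuous in $z$ and has objective value $F_g(z)$, which gives the description of the solutions.

The gradient of the Lagrangian is $(1+\lambda,1-\lambda)$ in $y$ and $\frac{1-\lambda}2\nabla g_1+\frac{1+\lambda}2\nabla g_2$ in $z$. At a KKT point we thus have $|\lambda|\le 1$, and complementarity gives zero weight to any $g_i$ with $g_i(z)<F_g(z)$. If $d=1$ and $z<1$, the $z$-gradient is nonnegative. Hence $g_i'(z)\ge0$ for some $i$ that attains the maximum. □

Let $\mathcal U$ be an open subset of a closed affine subspace of $C^\infty(Z;\mathbb R^2)$. A *merit function* is a map $P:W\times\mathcal U\to\mathbb R$, where $W$ is any metric space. The variable $w\in W$ may contain primal variables, multipliers, or anything else. We set

$$V(g)=\inf_{w\in W}P(w;g).$$

A function is *flat* at a point if it vanishes there together with all its derivatives. We use the following assumptions.

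- **A1.** $P$ is continuous. There is $\bar c\in(-\infty,+\infty]$ such that $V<\bar c$ on $\mathcal U$, and $\{w^k\}$ has a convergent subsequence whenever $g^k\to g\in\mathcal U$ and $P(w^k;g^k)<\bar c$.
- **A2.** For all $w$ and $g$, the directional derivative $DP(w;g)[u]=\frac{d}{ds}P(w;g+su)|_{s=0}$ exists and is linear in $u$.
- **A3.** For all $w$ and $g$ there is a set $Q(w,g)\subset Z$ of at most $q$ points such that $P(w;g')=P(w;g)$ and $Q(w,g')=Q(w,g)$ whenever $g'-g$ is flat on $Q(w,g)$.

A1 holds with $\bar c=+\infty$ if $W$ is compact and $P$ is continuous. It implies that $V(g)$ is attained and that $V$ is continuous.

A3 holds if $P(w;g)$ is computed by a deterministic procedure that evaluates $f$, $h$, and any of their derivatives at $q$ points, chosen adaptively. The set $Q(w,g)$ then consists of the $z$-components of these points. Whenever A3 is assumed, we count the primal point proposed by $w$ among them, and we denote its $z$-component by $z(w;g)\in Q(w,g)$.

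The function (1.2), restricted to any compact set, satisfies A1–A3 with $q=1$. No differentiability in $w$ is required.

PROPERTY 2. *Assume A1 and A2. Suppose that the segment from $g$ to $g+u$ lies in $\mathcal U$ and that $V(g+u)<V(g)$. Then there are $s\in(0,1]$ and a minimizer $w$ of $P(\cdot;g+su)$ with $DP(w;g+su)[u]<0$.*

*Proof:* Choose $\kappa>0$ with $V(g+u)+\kappa<V(g)$. Let $s$ minimize $V(g+su)+\kappa s$ over $[0,1]$. Then $s>0$. For a minimizer $w$ at $g+su$ and $0<\tau\le s$,

$$P(w;g+(s-\tau)u)\ge V(g+(s-\tau)u)\ge P(w;g+su)+\kappa\tau .$$

Letting $\tau\to0$ gives $DP(w;g+su)[u]\le-\kappa$. □

We call $u$ a *pin* at $g$ if $g+u\in\mathcal U$ and $V(g+u)>V(g)$. We write $N(u)$ for the set of points at which $u$ is not flat.

PROPERTY 3. *Assume A1 and A3, and let $u$ be a pin at $g$. Then $u$ is a pin at all data near $g$, and $Q(w,g)$ meets $N(u)$ for every minimizer $w$ of $P(\cdot;g)$.*

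*Proof:* The first claim follows from the continuity of $V$. If $Q(w,g)$ missed $N(u)$, we would have $V(g+u)\le P(w;g+u)=P(w;g)=V(g)$. □

## 3. Pivots and Test Problems.

**3.1. Warm Start across a Pivot.** The obstruction is already visible for (1.2) on the parametric linear program

$$\min\ y_1+y_2\quad\text{s.t.}\quad y_1-y_2-t=0,\quad y\ge0 .$$

LICQ fails at the solution only for $t=0$. Take consecutive sampling times $t_0<0<t_1=t_0+\Delta t$. The KKT point at $t_0$ is $(y_1,y_2,\lambda)=(0,-t_0,1)$. At time $t_1$ this warm start has merit value

$$-t_1+\tfrac{\alpha}{2}\Delta t^2$$

for every $\beta$. The unique KKT point at $t_1$ is $(t_1,0,-1)$, with merit value $t_1$.

If $\alpha\Delta t^2<4t_1$, the warm start therefore lies strictly below the new solution. No method that decreases (1.2) with these parameters can then converge to that KKT point. For $t_1=\Delta t/2$ one needs $\alpha\ge2/\Delta t$, so faster sampling calls for a larger penalty.

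This calculation uses the fact that (1.2) equals $f$ at KKT points. To treat arbitrary merit functions, we make many pivots compete with one another.

**3.2. A Family with $2^d$ Local Solutions.** Fix a smooth nonincreasing function $\chi$ with $\chi=1$ on $(-\infty,\frac14]$, $\chi=0$ on $[\frac13,\infty)$, and $|\chi'|\le16$. For a vertex $v\in\{0,1\}^d$, let

$$\chi_v(z)=\prod_{l}\chi(|z_l-v_l|),\qquad C_v=\{z\in Z:\|z-v\|_\infty\le\tfrac13\}.$$

The cubes $C_v$ are disjoint, and $\chi_v$ is supported in $C_v$. With $\varphi(z)=\sum_lz_l(1-z_l)$, we consider the data

$$g_i=\varphi+\sum_vp_{v,i}\,\chi_v,\qquad |p_{v,i}|<\tfrac1{100},\quad i=1,2. \tag{3.1}$$

For $p=0$, problem (2.1) is a quadratic program.

PROPERTY 4. *For the data (3.1), the local minimizers of $F_g$ are exactly the vertices, and $F_g(v)=\max(p_{v,1},p_{v,2})$. If $p_{v,1}\ne p_{v,2}$, the corresponding local solution of (2.1) satisfies LICQ, strict complementarity, and the second-order sufficient condition.*

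*Proof:* In $C_v$, both $g_i$ increase at rate at least $\frac13-\frac{16}{100}>0$ as any coordinate moves away from $v$. Near a point outside the cubes we have $F_g=\varphi$, which is strictly concave in a coordinate that lies in $(\frac13,\frac23)$. This identifies the local minimizers.

If $b(v)\neq0$, the active constraints are the equality, one bound on $y$, and $d$ bounds on $z$. Their $d+2$ gradients are independent, and the bound multipliers are $2$ and $1$, respectively. The critical cone is therefore $\{0\}$. □

## 4. Accuracy and Curvature.

We first perturb only the constraint, by taking $p_{v,1}=-p_{v,2}=b_v$ in (3.1). We index the data by the vector $b=(b_v)$, so that $F_b=\varphi+|\sum_vb_v\chi_v|$. The margin $\min_v|b_v|$ measures how far the local solutions are from a pivot.

In this section the proposed point $z(w)$ depends on $w$ alone, as it does when the primal variables are part of $w$. We say that $P$ is *$\epsilon$-accurate* at $b$ if

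$$F_b(z(w))-\min F_b\ \le\ P(w;b)-V(b)+\epsilon\qquad\text{for all }w\in W. \tag{4.1}$$

Thus progress on the merit function certifies progress on the NLP, up to $\epsilon$. A constant factor in front of $P-V$ can be absorbed by rescaling $P$. The next theorem places no limit on the number of evaluations.

THEOREM 4.1. *Let $0\le\eta<1/\Lambda<1/100$. Assume that $V(b)$ is attained for every $b$, that $|V(b)-V(b')|\le L\|b-b'\|_\infty$, and that $P(w;b)-\frac\Lambda2b_v^2$ is concave in $b_v$ for all $w$ and $v$. If $P$ is $\epsilon$-accurate at every $b$ with $\min_v|b_v|\ge\eta$, then*

$$\epsilon\ \ge\ \frac1{2\Lambda}\left[(1-\Lambda\eta)^2-\frac{4L}{2^d-1}\right]. \tag{4.2}$$

*The quadratic penalty $f+\frac\Lambda2h^2$, with the bounds kept as constraints, satisfies these hypotheses with $L=1$ and $\epsilon=(1-\Lambda\eta)^2/(2\Lambda)$.*

*Proof:* Put $\delta=1/\Lambda$. If $\epsilon\ge\delta-\eta$, then (4.2) is immediate, so assume $\epsilon<\delta-\eta$. We start with all entries of $b$ equal to $\eta$ and change them to $\pm\delta$ one at a time.

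Suppose that at least two entries still equal $\eta$. Then $\min F_b=\eta$. Let $w$ minimize $P(\cdot;b)$, and let $z=z(w)$. By (4.1), $F_b(z)\le\eta+\epsilon<\delta$. In particular $\varphi(z)<3/16$, so $\chi_v(z)=1$ for some vertex $v$. Then $|b_v|\le F_b(z)<\delta$, which forces $b_v=\eta$.

Since $\eta\in[-\delta,\delta]$, concavity shows that replacing $b_v$ by one of $\pm\delta$ gives a vector $b'$ with

$$P(w;b')\le V(b)+\tfrac\Lambda2(\delta^2-\eta^2).$$

We have $F_{b'}(z)\ge\delta$ and $\min F_{b'}=\eta$. Applying (4.1) at $b'$ to the same $w$ yields

$$V(b')\le V(b)+\tfrac\Lambda2(\delta^2-\eta^2)-(\delta-\eta)+\epsilon=V(b)-\frac{(1-\Lambda\eta)^2}{2\Lambda}+\epsilon .$$

We repeat this step $2^d-1$ times. The first and last vectors differ by at most $2\delta$ in the maximum norm, so the total decrease of $V$ is at most $2L/\Lambda$. This proves (4.2).

For the quadratic penalty, minimizing over $y\ge0$ leaves $\varphi+H(\sum_vb_v\chi_v)$, where

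$$H(s)=|s|-\frac1{2\Lambda}+\frac{(1-\Lambda|s|)_+^2}{2\Lambda}.$$

The function $H$ is $1$-Lipschitz, which gives $L=1$. The second derivative of the penalty in $b_v$ is $\Lambda\chi_v^2\le\Lambda$. Finally, $P\ge F_b-\frac1{2\Lambda}$, and evaluation at an optimal vertex gives

$$V(b)\le\min F_b-\frac1{2\Lambda}+\frac{(1-\Lambda\eta)^2}{2\Lambda}.$$

Subtracting proves (4.1). □

For $\eta>0$, all local solutions of the problems used in the proof are nondegenerate in the sense of Property 4. Even so, $\epsilon=0$ requires

$$\Lambda\eta\ge1-2\sqrt{L/(2^d-1)}.$$

Unless $L$ is of order $2^d$, the curvature must therefore grow like the inverse of the margin. A change of formula cannot remove this growth while keeping (4.1).

## 5. Number of Evaluations.

We now drop the normalization (4.1), the curvature bound, and the Lipschitz bound. We ask only that global minimizers of $P$ yield global solutions. We index the data (3.1) by $p$.

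THEOREM 5.1. *Let $P$ satisfy A1–A3 on the family (3.1), with $q<2^d$. Then there are $p$ and a global minimizer $w$ of $P(\cdot;p)$ such that no point of $Q(w,p)$ is a global minimizer of $F_p$. Conversely, there is a merit function satisfying A1–A3 with $q=2^d$ whose global minimizers yield exactly the global solutions for every $p$.*

*Proof:* Let $T$ be a set of vertices. Call $(p,T)$ *admissible* if

- $p_{v,1}=p_{v,2}=\min F_p$ for every $v\in T$, and
- for every $v\notin T$ there is a pin at $p$ supported in $C_v$.

The pair $(0,\{0,1\}^d)$ is admissible. Choose an admissible pair with $|T|$ minimal, and let $w$ minimize $P(\cdot;p)$. Since $q<2^d$, the set $Q(w,p)$ misses some cube $C_{v_0}$. By Property 3, $v_0\in T$.

Fix $s>0$ so small that all data within distance $2s$ of $p$ in the maximum norm belong to the family and retain the pins of the vertices outside $T$. For $S\subset T$, let $p^S$ be obtained from $p$ by lowering both entries of each $v\in S$ by $s$.

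We claim that

$$V(p^T)\ge V(p). \tag{5.1}$$

Otherwise, Property 2 and the linearity in A2 give a point $p'$ between $p$ and $p^T$, a minimizer $w'$ at $p'$, and an entry $(v,i)$ with $v\in T$ such that $\partial P(w';p')/\partial p_{v,i}>0$. Lower this entry slightly to obtain $p''$. Then

$$V(p'')\le P(w';p'')<V(p'),$$

so undoing the change is a pin at $p''$ supported in $C_v$. No vertex value has changed between $p'$ and $p''$, because the two entries at $v$ were equal. Hence $(p'',T\setminus\{v\})$ is admissible, contrary to minimality. This proves (5.1).

Next we claim that $V(p^{\{v_0\}})\ge V(p)$. Otherwise, choose a maximal set $S\subset T$ with $v_0\in S$ and $V(p^S)<V(p)$. By (5.1), $S\ne T$. For $v\in T\setminus S$, maximality gives

$$V(p^{S\cup\{v\}})\ge V(p)>V(p^S),$$

so there is a pin at $p^S$ supported in $C_v$. Hence $(p^S,S)$ is admissible, again contrary to minimality.

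By A3, $P(w;p^{\{v_0\}})=V(p)$. Thus $w$ is a global minimizer for the data $p^{\{v_0\}}$. The only global minimizer of $F$ for these data is $v_0$, and the evaluation set of $w$ still misses $C_{v_0}$. This proves the first statement.

For the converse, let $w=(v,\theta)$, where $v$ is a vertex and $\theta\in[0,1]^{2^d}$. Propose $z=v$, and set

$$P(w;p)=-\sum_{v'\ne v}\big[\theta_{v'}g_1(v')+(1-\theta_{v'})g_2(v')\big]. \tag{5.2}$$

This function is linear in the data and uses only the vertices. Its minimum over $\theta$ is $F_p(v)-\sum_{v'}F_p(v')$, where the sum is independent of $v$. □

On this family, an exact merit function satisfying A1–A3 needs as many evaluation points as there are local solutions. The $\ell_1$ penalty needs one.

The function (5.2) is $0$-accurate, has zero curvature, and has $L=2^d-1$. Some restriction on $L$ is therefore necessary in Theorem 4.1.

## 6. Local Exactness.

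The exactness results in [17] concern local minimizers and KKT points, with parameters that depend on the problem. We now turn to these weaker requirements. In Sections 6.1 and 6.2 we take $d=1$, and $\mathcal U$ is any open neighborhood of $0$ in $C^\infty([0,1];\mathbb R^2)$. The problems (2.1) are then arbitrarily small perturbations of a linear program in three variables.

**6.1. Local Solutions.** The first lemma is the continuous analogue of the proof of (5.1).

LEMMA 6.1. *Assume A1–A3. Let $\psi\ge0$ be smooth and vanish wherever $\bar g_1\ne\bar g_2$. Suppose that $g^{[s]}=\bar g-s\psi\mathbf 1\in\mathcal U$ for $0\le s\le1$, and that $V(g^{[1]})<V(\bar g)$. Then there are $s\in(0,1]$ and a finite set $S$ with the following property. For every closed $J\subset[0,1]\setminus S$, there are data $\tilde g\le g^{[s]}$, arbitrarily close to $g^{[s]}$, such that*

- *$F_{\tilde g}=F_{g^{[s]}}$, and*
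- *$g^{[s]}-\tilde g$ is a pin at $\tilde g$ that vanishes on $J$ and wherever $\psi$ vanishes.*

*Proof:* Property 2 gives $s$ and a minimizer $w$ at $g^{[s]}$ with $DP(w;g^{[s]})[\psi\mathbf 1]>0$. By linearity, the derivative is positive along $(\psi,0)$ or along $(0,\psi)$. We treat the first case; the second is symmetric.

Put $S=Q(w,g^{[s]})$. Choose a smooth $\omega\ge0$ that equals $1$ near $S$ and $0$ on $J$, and let $u=(\omega\psi,0)$. Since $u-(\psi,0)$ is flat on $S$, A2 and A3 give $DP(w;g^{[s]})[u]>0$. For small $\tau>0$, the data $\tilde g=g^{[s]}-\tau u$ thus satisfy

$$V(\tilde g)\le P(w;\tilde g)<V(g^{[s]}).$$

We lowered the first component only where it equaled the second, so the maximum of the two is unchanged. □

In what follows, $I$ denotes a finite union of disjoint closed intervals of positive length in $[0,1]$. The *rank* of a pair $(g,I)$ is the largest number of pins at $g$ that vanish on $I$ and have pairwise disjoint sets $N(u)$. By Property 3, the rank is at most $q$.

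We call $(g,I)$ a *terrace* if $g\in\mathcal U$ and

- $F_g$ is of class $C^\infty$,
- $g_1$ and $g_2$ are equal and constant on each component of $I$, and
- every local minimizer of $F_g$ lies in $I$.

We write $(g',I')\preceq(g,I)$ if $I'\subset I$, $g'\le g$, and $g'=g$ outside $I$. This relation is transitive.

We also need a way to move the local minimizers off a finite set $S$. Cut the components of $I$ at the points of $S$, and let $I_S$ be the union of the closed middle thirds of the resulting intervals. Choose a smooth $\phi_{I,S}\ge0$ that is zero outside $I$, flat at the endpoints of these intervals, equal to $1$ on $I_S$, and strictly monotone on each outer third. It is flat on $S$, and it has the following evident property.

**(N)** If $F$ is constant on each component of $I$ and has no local minimizer outside $I$, then for every $\tau>0$ all local minimizers of $F-\tau\phi_{I,S}$ lie in $I_S$.

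LEMMA 6.2. *Assume A1–A3. Let $(\hat g,\hat I)$ be a terrace, and let $\hat{\mathcal O}\subset\mathcal U$ be an open neighborhood of $\hat g$. Then there are a terrace $(g,I)\preceq(\hat g,\hat I)$, an open set $\mathcal O$ with $g\in\mathcal O\subset\hat{\mathcal O}$, and $w\in W$ such that*

*(a) $Q(w,g)\cap I=\emptyset$, and*

*(b) $w$ minimizes $P(\cdot;g')$ for every terrace $(g',I')\preceq(g,I)$ with $g'\in\mathcal O$.*

*Proof:* Among the terraces below $(\hat g,\hat I)$ with data in $\hat{\mathcal O}$, choose $(\bar g,\bar I)$ of maximal rank, and fix pins that realize this rank. Choose $k$ and $\rho>0$ such that

$$\mathcal O=\Big\{g':\max_i\max_{0\le l\le k}\|(g_i'-\bar g_i)^{(l)}\|_\infty<\rho\Big\}$$

lies in $\hat{\mathcal O}$ and these pins persist throughout $\mathcal O$. They are flat on $\bar I$. Maximality of the rank therefore implies:

**(M)** No terrace $(g',I')\preceq(\bar g,\bar I)$ with $g'\in\mathcal O$ has a pin that vanishes both on $I'$ and outside $\bar I$.

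Let $w$ minimize $P(\cdot;\bar g)$, and put $S=Q(w,\bar g)$. Define $I=\bar I_S$ and $g=\bar g-\tau\phi_{\bar I,S}\mathbf 1$, with $\tau>0$ so small that $g\in\mathcal O$. By (N), $(g,I)$ is a terrace. By A3, $Q(w,g)=S$, which gives (a).

Now let $(g',I')\preceq(g,I)$ be a terrace with $g'\in\mathcal O$. The difference $u=\bar g-g'\ge0$ is flat on $S$, so $P(w;g')=V(\bar g)$. To prove (b), we must show that $V(g')\ge V(\bar g)$.

Consider the smooth function

$$\psi=F_{\bar g}-F_{g'}=\min(u_1,u_2).$$

It is nonnegative and vanishes outside $\bar I$. Every $z$ is an accumulation point of the zeros of $\psi-u_1$ or of those of $\psi-u_2$. By Taylor's theorem, that difference is flat at $z$. The derivatives of $\psi$ thus obey the same bounds as those of $u$, and so $g^{[s]}=\bar g-s\psi\mathbf 1\in\mathcal O$ for $0\le s\le1$.

The difference $g^{[1]}-g'=u-\psi\mathbf 1$ vanishes on $I'$ and outside $\bar I$. By (M) it is not a pin at $g'$. Hence

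$$V(g')\ge V(g^{[1]}). \tag{6.1}$$

Suppose that $V(g^{[1]})<V(\bar g)$. Lemma 6.1 gives $s>0$ and a finite set $S'$. Apply it with $J=I'_{S'}$ to obtain $\tilde g\in\mathcal O$ with

$$F_{\tilde g}=(1-s)F_{\bar g}+sF_{g'}.$$

This function equals $F_{g'}$ outside $\bar I$, and within each component of $\bar I$ its increments are $s$ times those of $F_{g'}$. It therefore has the same local minimizers as $F_{g'}$, and it is constant on the components of $I'$.

By (N), the pair $(\tilde g-\tau'\phi_{I',S'}\mathbf 1,\,J)$ is a terrace below $(\bar g,\bar I)$ for small $\tau'>0$. Its data lie in $\mathcal O$ and retain the pin $g^{[s]}-\tilde g$, which vanishes on $J$ and outside $\bar I$. This contradicts (M). Hence $V(g^{[1]})\ge V(\bar g)$, and (6.1) completes the proof. □

THEOREM 6.3. *Let $P_1,P_2,\dots$ satisfy A1–A3 on $\mathcal U$, each with its own space $W_j$ and bound $q_j$. Then there is a single $g\in\mathcal U$ such that every $P_j(\cdot;g)$ has a global minimizer $w^j$ for which no point of $Q_j(w^j,g)$ is a local minimizer of $F_g$. In particular, the point proposed by $w^j$ is not a local solution of (2.1).*

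*Proof:* Start from the terrace $(g^0,I^0)=(0,[0,1])$ and from $\mathcal O^0=\mathcal U$. For $j\ge1$, apply Lemma 6.2 to $P_j$, $(g^{j-1},I^{j-1})$, and $\mathcal O^{j-1}$. This gives $(g^j,I^j)$, $\mathcal O^j$, and $w^j$. Shrink $\mathcal O^j$ around $g^j$ so that its closure lies in $\mathcal O^{j-1}$ and its diameter is at most $2^{-j}$ in a complete metric for $C^\infty$. Then $g^j$ converges to some $g\in\mathcal U$.

Fix $j$. For $k\ge j$, part (b) of the lemma gives $P_j(w^j;g^k)=V_j(g^k)$. By continuity, $w^j$ minimizes $P_j(\cdot;g)$.

Moreover, $g=g^j$ outside the closed set $I^j$. By part (a) and A3, the set $Q_j(w^j,g)=Q_j(w^j,g^j)$ lies outside $I^j$. The function $F_g$ has no local minimizer there, because $(g^j,I^j)$ is a terrace. □

The usual exactness theorem states that, for each problem, the minimizers are correct once the penalty parameter exceeds a threshold. Applying Theorem 6.3 with $\alpha=1,2,\dots$ shows that no such theorem holds under MFCQ alone for a family satisfying A1–A3. Any other parameters, the auxiliary variables, and the number of evaluations may vary with $\alpha$.

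**6.2. KKT Points.** The incorrect minimizers in Theorem 6.3 may still yield KKT points. We next show that even this cannot be guaranteed by a fixed merit function with a continuous proposal.

THEOREM 6.4. *Let $P$ satisfy A1–A3 on $\mathcal U$, and assume that $z(w;g)$ is continuous in $(w,g)$. Then for some $g\in\mathcal U$, the function $P(\cdot;g)$ has a local minimizer whose proposed point is not a KKT point of (2.1).*

*Proof:* Call $(g,I)$ a *valley* if $g\in\mathcal U$, the set $I\subset(0,1)$ is a single interval on which $g_1$ and $g_2$ are equal and constant, and $F_g$ is nonincreasing to the left of $I$ and nondecreasing to the right. Valleys exist, since we may take $g=0$.

Choose a valley $(\bar g,\bar I)$ of maximal rank and a minimizer $w$ of $P(\cdot;\bar g)$. Shrink $\bar I$ so that it misses $Q(w,\bar g)$; this does not lower the rank. Let $\psi\ge0$ be smooth, zero outside $\bar I$, equal to a positive constant on a subinterval $I$, and monotone on either side of $I$. Take $\psi$ so small that the segment from $\bar g$ to $g=\bar g-\psi\mathbf 1$ lies in $\mathcal U$ and retains the pins that realize the rank.

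If $V(g)<V(\bar g)$, apply Lemma 6.1 with a closed interval $J\subset I\setminus S$. It produces a valley $(\tilde g,J)$ of larger rank, which is impossible. Hence $V(g)\ge V(\bar g)=P(w;g)$, and $w$ minimizes $P(\cdot;g)$.

The point $z_0=z(w;g)$ lies outside $\bar I$, so $F_g(z_0)>\min F_g$. By symmetry we may assume that $z_0$ is to the left of $I$. Choose $c\in(z_0,\min I)$ at which the right derivative of $F_g$ is negative.

Tilt the data to $g^\tau(z)=g(z)-\tau z\mathbf 1$. For small $\tau>0$, the closed set $\{w':z(w';g^\tau)\le c\}$ contains $w$, and $P(w;g^\tau)<\bar c$. By A1, the function $P(\cdot;g^\tau)$ has a minimizer $w^\tau$ on this set.

Suppose that $z(w^\tau;g^\tau)<c$ for some such $\tau$. Then $w^\tau$ is a local minimizer on $W$. The right derivative of $F_{g^\tau}$ is at most $-\tau$ throughout $[0,c]$, so by Property 1 the proposed point is not a KKT point.

Otherwise $z(w^\tau;g^\tau)=c$ for all small $\tau$. By A1, $w^\tau$ has a limit point $w^*$ as $\tau\to0$. By continuity, $P(w^*;g)\le P(w;g)=V(g)$ and $z(w^*;g)=c$. Thus $w^*$ is a global minimizer. By Property 1 and the choice of $c$, its proposed point is not a KKT point. □

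**6.3. The Continuity Assumption.** The proposal is continuous for (1.2) and for any function that carries the primal point among its variables. We show that this assumption cannot be dropped from Theorem 6.4.

Let $B$ be compact and convex, with normal cone $N_B$, and let $C\ge1$. Consider smooth problems $\min\{f(x):h(x)=0,\ x\in B\}$ such that, on $B$,

$$|f|,\ \|\nabla f\|,\ \|h\|^2\le C,\qquad \operatorname{dist}\big(-\nabla h(x)^Th(x),N_B(x)\big)\ge\|h(x)\|. \tag{6.2}$$

THEOREM 6.5. *There is a merit function of $w=(x,x',\theta)\in B\times B\times[0,1]$, given by a $C^\infty$ formula in $w$ and in the values and first derivatives of $f,h$ at $x,x'$, with the following property. For every problem satisfying (6.2), at every local minimizer at least one of $x,x'$ is a KKT point.*

*Proof:* The set of triples $(x,\xi,A)$ with $x\in B$ and $-\xi-A^T\lambda\in N_B(x)$ for some $\|\lambda\|\le C$ is closed. Every closed subset of a Euclidean space is the zero set of a $C^\infty$ function with values in $[0,1]$ [16]. Let $\zeta$ be such a function for this set, and define

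$$r(x)=\frac{\|h(x)\|^2+\zeta(x,\nabla f(x),\nabla h(x))}{3C^2}\in[0,1].$$

Every zero of $r$ is a KKT point. Set

$$G(x,x')=r(x)\Big[6C+r(x)f(x')+\tfrac12\|h(x')\|^2\Big],$$

$$P=(1-\theta)G(x,x')+\theta G(x',x)+\theta(1-\theta)r(x)r(x').$$

The bracket lies between $5C$ and $8C$.

Suppose that $r(x)r(x')>0$ at a local minimizer. Then $P$ is strictly concave in $\theta$, so $\theta\in\{0,1\}$. By symmetry we may take $\theta=0$. Stationarity in $x'$ gives

$$-r(x)\nabla f(x')-\nabla h(x')^Th(x')\in N_B(x').$$

By (6.2), $\|h(x')\|\le Cr(x)$. The multiplier $\lambda=h(x')/r(x)$ then shows that $\zeta$ vanishes at $x'$. Hence $r(x')\le r(x)^2/3\le r(x)/3$, and

$$\partial_\theta P=G(x',x)-G(x,x')+r(x)r(x')\le9C\,r(x')-5C\,r(x)<0 .$$

This contradicts local minimality at $\theta=0$. □

The problems (2.1) with $d=1$ and small data satisfy (6.2) with $B=[0,1]^3$ and $C=4$. Indeed, if $h>0$, then $y_1>0$ or $y_2<1$, so a feasible unit coordinate direction decreases $h$ at unit rate. The case $h<0$ is symmetric. The added bounds $y\le1$ are inactive at KKT points, because $y_1y_2=0$ there and $|b|<1$.

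On these problems the function in Theorem 6.5 satisfies A1–A3 with $q=2$. Proposing the copy with the smaller value of $r$ always yields a KKT point at a local minimizer. By Theorem 6.3, no choice between the two copies always yields a local solution.

## 7. Conclusions and Future Work.

Under A1–A3, LICQ cannot be replaced by MFCQ alone in the theory of exact penalty functions, whatever auxiliary variables and derivatives are used. On the family (3.1), global exactness costs one evaluation point per local solution. When the minimum value is Lipschitz in the data with constant $o(2^d)$, the quadratic penalty already attains the asymptotically best accuracy (4.1) for its curvature. Since (2.1) is equivalent to minimizing $\max(g_1,g_2)$, the same lower bounds hold for reformulations of finite minimax problems.

Three limitations remain. First, A2 concerns the dependence on the data. Our results do not exclude merit functions that are differentiable in $x$ but not in $f$ and $h$, such as the Moreau envelope of an $\ell_1$ penalty. Second, Theorem 6.4 treats one merit function at a time, and we do not know whether it extends to sequences as Theorem 6.3 does. Third, the constructions in Sections 6.1 and 6.2 use flat perturbations and do not enforce second-order sufficiency. It would be interesting to know what survives for analytic data.
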